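# The number of concepts induced by a discrete log-linear model on an arbitrary sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Cover and Sauer estimate the number of labellings of a sample from its size and dimension alone, and they can be far from the truth. We give a two-sided estimate that holds for every sample and every log-linear model on a finite sample space. This includes discrete undirected graphical models, with or without structural zeros. To a sample whose feature vectors have rank $D+1$ we attach densities $R_1\ge\dots\ge R_D\ge1$, and we prove that the number of labellings lies between $\prod_i(R_i/e^3)$ and $2\prod_i(eR_i)$. Equivalently, we determine the number of regions of every real central hyperplane arrangement up to a factor exponential in its rank. For rational feature vectors the densities are computable in polynomial time. We then determine the growth function of every such model to the same accuracy. For a graphical model without structural zeros, with log-linear dimension $d$ and $N$ configurations, it follows that the smallest labelled compression scheme has size $(1+o(1))d$ as $N/d\to\infty$.

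**Keywords:** discrete undirected graphical models; concept classes; growth function; hyperplane arrangements; sample compression schemes

## 1. Introduction

A sample compression scheme replaces a labelled sample by a few of its examples, from which all the labels can be recovered (Littlestone & Warmuth, 1986). Most work bounds the size of a scheme in terms of the VC dimension, from Floyd and Warmuth (1995) to the near-quadratic bound of Cai et al. (2026). For one particular sample, however, the information to be encoded is the logarithm of the number of labellings that the class allows on it. This number is also the basic quantity of Vapnik–Chervonenkis theory.

For linear classifiers, Cover (1965) found the number of labellings of points in general position. His formula, like the lemma of Sauer (1972), is an upper bound in all other cases. Discrete data are rarely in general position, and lower bounds have been proved for particular point sets. Zuev (1989) and Kahn et al. (1995) treated the Boolean cube. Baldi and Vershynin (2019) and Anthony (2026) treated its polynomial embeddings, and Kahale and Schulman (1996) studied the configurations that come from graphs. Exact counting is #P-hard (Linial, 1986).

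Undirected graphical models (UGMs) provide many degenerate configurations, since each binomial equation of the model is a linear dependence among feature vectors (Geiger et al., 2006). Li and Yang (2018) computed the VC dimension of the induced concept classes. Luo and Li (2023) observed that these classes need not be maximum, and constructed compression schemes of size equal to the VC dimension for three families of graphs. For every graph, the existence of such a scheme follows from results on halfspaces and oriented matroids (Ben-David & Litman, 1998; Marc, 2022). These results do not say how much the dependences reduce the number of concepts, or how much further compression they allow.

In this paper we answer the counting question for every log-linear model on a finite space and every sample. If the sample $A$ has rank $D+1$, the number of its labellings satisfies
$$
\prod_{i=1}^{D}\frac{R_i}{e^{3}}\ \le\ |\mathcal C_A|\ \le\ 2\prod_{i=1}^{D}eR_i .
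$$
The numbers $R_i$ measure how well $A$ can be covered by affine subspaces of small total dimension. No symmetry, randomness or general position is assumed. The loss of a constant factor per dimension is unavoidable for any estimate in terms of the $R_i$.

The closest earlier results are the higher-dimensional versions of the theorem of Beck (1983), due to Lund (2018) and Do (2020). They estimate the number of flats spanned by a point set through the same kind of covers, with constants that depend on the dimension. For bounded $D$ they essentially give the order of magnitude above. Our contribution is an estimate whose error is only $e^{O(D)}$, which remains informative when the dimension grows with the sample. It also gives a deterministic polynomial-time $e^{O(D)}$-approximation to the number of regions of any rational central arrangement. To our knowledge, neither statement was known.

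The proof uses several existing tools. These are the principal lattice of partitions (Narayanan, 1991), broken circuits, the bound on entropy by marginals that Anari et al. (2018) use for matroid bases, and an incidence inequality of Langer (2003) and de Borbon and Panov (2024).

Section 2 fixes notation and defines the densities. Section 3 proves the estimate and derives its consequences for growth functions and compression. Section 4 concludes.

## 2. Preliminaries

Logarithms are natural unless a base is shown.

### 2.1. Discrete UGMs and log-linear models

Let $\mathcal X$ be a set of $N$ points with feature vectors $v_x$ that span $\mathbb R^d$, where $d\ge2$. Let $L$ be the space of functions $x\mapsto\langle\theta,v_x\rangle$, and assume that $L$ contains the constants. Given positive weights $w(x)$, the *log-linear model* $\mathscr P^+$ consists of the distributions proportional to $w(x)e^{f(x)}$ with $f\in L$.

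Points with equal feature vectors may be merged, so we identify $x$ with $v_x$. Since $L$ contains the constants, no two feature vectors are then parallel.

For a discrete UGM, $\mathcal X$ is a product of finite alphabets, each with at least two letters, and $L$ is spanned by the indicators of clique configurations. A UGM with *structural zeros* is obtained by restricting these functions to a subset of the product.

### 2.2. Concept classes, regions, sample compression schemes

The concept class $\mathcal C$ induced by $\mathscr P^+$ consists of the indicators of the sets $\{x:P(x)\ge Q(x)\}$ with $P,Q\in\mathscr P^+$. For a UGM without structural zeros on a graph that is not complete, its VC dimension is $d$ (Li & Yang, 2018). We write $\mathcal C_A$ for the restriction of $\mathcal C$ to $A\subseteq\mathcal X$. The *growth function* is $\Pi(m)=\max_{|A|=m}|\mathcal C_A|$.

A *configuration* is a finite nonempty set $A$ of nonzero, pairwise non-parallel real vectors. We write $r(S)$ for the rank of $S\subseteq A$. A *flat* is a subset that contains every vector of $A$ in its span.

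The hyperplanes $v^\perp$, $v\in A$, divide the space into regions, one for each sign vector $(\operatorname{sign}\langle\theta,v\rangle)_{v\in A}$ without zeros. Let $2\chi(A)$ be the number of regions.

**Lemma 2.1.** *For every nonempty $A\subseteq\mathcal X$, we have $2\chi(A)-1\le|\mathcal C_A|\le2\chi(A)$.*

**Proof.** We have $\log(P/Q)\in L$. Adding a small positive constant removes the zeros of this function without changing the concept. This gives the upper bound.

Conversely, $P=Q$ gives the all-one labelling. Suppose that $f\in L$ takes both signs, and put $\Lambda(s)=\log\sum_xw(x)e^{sf(x)}$. The continuous function $\Lambda(s+1)-\Lambda(s)$ tends to $\min f<0$ as $s\to-\infty$ and to $\max f>0$ as $s\to\infty$. Choose $s$ where it vanishes. Then $P\propto we^{(s+1)f}$ and $Q\propto we^{sf}$ satisfy $\log(P/Q)=f$. Thus only the all-zero labelling can be missing. ∎

We use two standard facts (Zaslavsky, 1975; Stanley, 2007).

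**(F1)** Suppose that $r(A)\ge2$ and $v\in A$. Let $A/v$ be the image of $A\setminus v$ modulo $v$, with one vector kept from each parallel class. Then $\chi(A)=\chi(A\setminus v)+\chi(A/v)$.

**(F2)** Order $A$ linearly. A *broken circuit* is a minimal dependent set with its least element removed. The number of subsets of $A$ that contain no broken circuit is $2\chi(A)$.

A *labelled compression scheme of size $k$ with $b$ extra bits* maps each realizable labelled sample to a subsample of at most $k$ examples and one of $2^b$ messages. From these, a reconstruction function must produce a hypothesis consistent with the whole sample.

### 2.3. The density profile

Let $A$ be a configuration of $n$ vectors and rank $D+1$. For a partition $\mathcal P$ of $A$, put
$$\dim\mathcal P=\sum_{S\in\mathcal P}(r(S)-1).$$
Let $h$ be the lower convex envelope, on $[0,D]$, of the points $(\dim\mathcal P,|\mathcal P|)$ with $\dim\mathcal P\le D$. Then $h(0)=n$, $h(D)=1$, and $h$ is linear between consecutive integers.

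The *density profile* of $A$ is the sequence
$$R_i=h(i-1)-h(i),\qquad i=1,\dots,D .$$
Convexity and the inequality $\dim\mathcal P+|\mathcal P|\ge D+1$ give $R_1\ge\dots\ge R_D\ge1$. Also $\sum_iR_i=n-1$.

For $0\le t\le1$, define
$$
\psi_A(t)=\min_{\mathcal P}\{\dim\mathcal P+t(|\mathcal P|-1)\}=\sum_{i=1}^D\min(1,tR_i). \tag{1}
$$
The second equality holds because both sides equal $\min_j\{j+t\sum_{i>j}R_i\}$. Finally, put
$$
\Phi(A)=\int_0^1\psi_A(t)\,\frac{dt}{t}=\sum_{i=1}^D\log(eR_i). \tag{2}
$$

The *density* of a set $S$ with $r(S)\ge2$ is $(|S|-1)/(r(S)-1)$. We call $A$ *balanced* if no subset has greater density than $A$ itself. We record three properties.

**(P1)** $R_1$ is the largest density of a subset of $A$, and it is attained on a flat. Indeed, $R_1$ is the maximum of $(n-|\mathcal P|)/\dim\mathcal P$. This ratio is a weighted mean of the densities of the parts that are not singletons. In particular, $\psi_A(t)=t(n-1)$ for $t\le1/R_1$.

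**(P2)** If $A$ is balanced, then every $R_i$ equals $(n-1)/D$.

**(P3)** If $B\subseteq A$, then $\psi_B\le\psi_A$, since partitions of $A$ restrict to $B$.

**Example 2.2.** The UGM of two non-adjacent binary variables has four feature vectors of rank three, any three of which are independent. Its profile is $(3/2,3/2)$ and $\chi=7$. The class has the 13 concepts listed by Luo and Li (2023).

## 3. Counting the induced concepts

We prove the upper bound first. The lower bound is an induction with two kinds of step: we either split the configuration along a dense flat, or delete and contract a well-chosen vector.

### 3.1. The upper bound

**Proposition 3.1.** *Every configuration satisfies $\chi(A)\le e^{\Phi(A)}$.*

**Proof.** Order $A$, and let $v_0$ be its least element. No broken circuit contains $v_0$. By (F2), exactly $\chi(A)$ sets contain neither a broken circuit nor $v_0$. Let $I$ be uniform among them, and put $y_v=\Pr(v\in I)$.

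Let $S\subseteq A$ have least element $s$. The set $(I\cap S)\cup\{s\}$ is independent, since a circuit inside it would leave a broken circuit in $I$. Hence $\sum_{v\in S\setminus s}y_v\le r(S)-1$.

Apply this to each part of a partition, and use $y_{v_0}=0$. We obtain
$$\sum_v\min(y_v,t)\le\psi_A(t).$$
Entropy is subadditive, and the entropy of a Bernoulli($y$) variable is at most $y\log(e/y)$. Therefore
$$
\log\chi(A)\le\sum_vy_v\log\frac e{y_v}=\int_0^1\sum_v\min(y_v,t)\,\frac{dt}t\le\Phi(A).\qquad∎
$$

### 3.2. The lower bound

The first lemma collapses a flat to one generic point. In matroid theory this operation is called complete principal truncation (Oxley, 2011).

**Lemma 3.2.** *Let $A$ have rank $D+1$ and largest density $R$. Let $F$ be a flat of rank $j+1$, where $1\le j\le D-1$. There is a configuration $A'$ of rank $D-j+1$, with $|A|-|F|+1$ vectors, such that*
$$
\chi(A)\ge\chi(F)\chi(A'),\qquad \Phi(A')\ge\Phi(A)-j\log(eR).
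$$

**Proof.** Let $V$ be the span of $F$. Call a linear functional $\lambda$ on $V$ *generic* if it does not vanish identically on any nonzero subspace of the form $V\cap\operatorname{span}S$ with $S\subseteq A$. There are finitely many such subspaces, so every region of $F$ contains a generic functional.

For generic $\lambda$, pass to the quotient by $\ker\lambda$. The image of $V$ is a line, spanned by a vector $p$ with $\lambda(p)=1$. Let $A_\lambda$ consist of $p$ and the images of the vectors in $A\setminus F$, and let $r'$ be its rank function. For $S\subseteq A\setminus F$,
$$
r'(S\cup p)=r(S\cup F)-r(F)+1,\qquad
r'(S)=\begin{cases}r(S),&V\cap\operatorname{span}S=0,\\ r'(S\cup p),&\text{otherwise.}\end{cases} \tag{3}
$$
Since $F$ is a flat, (3) gives rank two to every pair of elements of $A_\lambda$. Thus $A_\lambda$ is a configuration of the required size and rank.

*Regions.* The functionals whose restriction to $V$ is a positive multiple of $\lambda$ are exactly the functionals on the quotient that are positive at $p$. They produce $\chi(A_\lambda)$ different sign vectors on $A\setminus F$, all with the signs of $\lambda$ on $F$.

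Choose one generic $\lambda$ in each of the $2\chi(F)$ regions of $F$. Let $A'$ be the $A_\lambda$ with the fewest regions. Then $2\chi(A)\ge2\chi(F)\chi(A')$.

*Partitions.* Let $\mathcal P'$ be a partition of $A'$. Call a part *attached* if it contains $p$, or if the corresponding vectors of $A$ span a space that meets $V$ nontrivially. Merge $F$ and all attached parts, with $p$ omitted, into one set $G$. Together with the remaining parts, this gives a partition $\mathcal P$ of $A$.

By (3) and subadditivity of rank modulo $V$,
$$r(G)-r(F)\le\sum_{S\text{ attached}}(r'(S)-1).$$
The other parts keep their ranks. Hence $\dim\mathcal P\le\dim\mathcal P'+j$ and $|\mathcal P|\le|\mathcal P'|$. With $u=\min(1,tR)$, it follows that
$$
\dim\mathcal P'+t(|\mathcal P'|-1)\ \ge\ u\dim\mathcal P+t(|\mathcal P|-1)-uj .
$$
If $u=1$, the right side is at least $\psi_A(t)-uj$ by (1). If $u=tR$, then $R\dim\mathcal P\ge|A|-|\mathcal P|$ by (P1). The right side is then at least $t(|A|-1)-uj\ge\psi_A(t)-uj$.

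Thus $\psi_{A'}(t)\ge\psi_A(t)-j\min(1,tR)$ for all $t$. Integrating against $dt/t$ completes the proof. ∎

The next inequality is due to Langer (2003) in rank three and to de Borbon and Panov (2024) in general. We include a proof for real vectors. It uses the rescaling of Barthe (1998) and Forster (2002), and is close in spirit to the Sylvester–Gallai bounds of Dvir et al. (2014).

**Lemma 3.3.** *Let $A$ be a configuration of $n$ vectors spanning $\mathbb R^q$, where $q\ge3$. Suppose that every subspace $V$ with $0<\dim V<q$ contains fewer than $n\dim V/q$ of the vectors. Then some $v\in A$ satisfies*
$$|A/v|\ge(1-2/q)n+1 .$$

**Proof.** We first show that $\sum_v\log\|Tv\|$ attains its minimum over the matrices $T$ of determinant one. Take a sequence of such matrices whose norms tend to infinity, and write their singular values as $e^{s_1}\ge\dots\ge e^{s_q}$. Pass to a subsequence along which the right singular vectors converge to $w_1,\dots,w_q$.

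Let $i(v)$ be the least $i$ with $\langle v,w_i\rangle\ne0$. Then $\log\|Tv\|\ge s_{i(v)}-O(1)$. By hypothesis, $n_j=|\{v:i(v)\le j\}|$ exceeds $nj/q$ for $1\le j<q$. Since $\sum_is_i=0$,
$$
\sum_vs_{i(v)}=\sum_{j<q}\Big(n_j-\frac{nj}q\Big)(s_j-s_{j+1})\ge\frac{s_1-s_q}{q}\to\infty .
$$
So the minimum is attained.

At a minimizer $T$, put $u_v=Tv/\|Tv\|$. Differentiating along $e^{\varepsilon H}T$, with $H$ symmetric and of trace zero, gives $\sum_vu_vu_v^{\mathsf T}=(n/q)I$. Consequently
$$\sum_{v,w}\langle u_v,u_w\rangle^2=n^2/q .$$

For a flat $K$ of rank two, the Gram matrix of $(u_v)_{v\in K}$ has rank two and trace $|K|$. The sum of its squared entries is therefore at least $|K|^2/2$. Every pair of distinct vectors lies in exactly one such flat, so
$$
\frac{n^2}q-n\ \ge\ \sum_K\Big(\frac{|K|^2}2-|K|\Big)=\frac12\Big(n(n-1)-\sum_K|K|\Big).
$$
Thus $\sum_K|K|\ge(1-2/q)n^2+n$. Finally, $\sum_K|K|=\sum_v|A/v|$, and the lemma follows by averaging. ∎

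**Theorem 3.4.** *Every real configuration $A$ of rank $D+1\ge2$ satisfies*
$$
e^{\Phi(A)-4D+3}\le\chi(A)\le e^{\Phi(A)}. \tag{4}
$$
*Consequently, for every log-linear model on a finite space and every sample $A$ with profile $(R_1,\dots,R_D)$,*
$$
\prod_{i=1}^D\frac{R_i}{e^3}\le|\mathcal C_A|\le2\prod_{i=1}^DeR_i .
$$

**Proof.** The second statement follows from (4), (2) and Lemma 2.1. The upper bound in (4) is Proposition 3.1. We prove the lower bound by induction on $n=|A|$.

If $D=1$, then $\chi(A)=n$ and $\Phi(A)=1+\log(n-1)$, so the bound holds. Let $D\ge2$ and $R=R_1$. There are two cases.

**Case (1):** for some $1\le j\le D-1$, a flat $F$ of rank $j+1$ has density $R_F\ge Re^{-3/j}$.

Replace $F$ by its densest subflat. This does not increase $j$ or decrease $R_F$, so the inequality still holds. Now $F$ is balanced, and
$$\Phi(F)=j\log(eR_F)\ge j\log(eR)-3 .$$
Take $A'$ from Lemma 3.2. Both $F$ and $A'$ have fewer vectors than $A$, and both have rank at least two. By induction,
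$$
\log\chi(A)\ge\big(\Phi(F)-4j+3\big)+\big(\Phi(A')-4(D-j)+3\big)\ge\Phi(A)-4D+3 .
$$

**Case (2):** no such flat exists.

Passing to the flat spanned by a set, we have
$$
|S|-1<jRe^{-3/j}\qquad\text{whenever } r(S)=j+1,\quad 1\le j\le D-1. \tag{5}
$$
The largest density is therefore attained by $A$ itself. Hence $R=(n-1)/D$ and $\Phi(A)=D\log(eR)$.

*Deletion.* Let $v\in A$. If $A\setminus v$ had rank $D$, its density would be $(n-2)/(D-1)\ge R$, contrary to (5). So it has rank $D+1$. In particular, $n\ge D+2$ and $R>1$. The density of $A\setminus v$ is
$$
R\Big(1-\frac1{n-1}\Big)\ge\frac{RD}{D+1}\ge Re^{-1/D}.
$$
By (5), $A\setminus v$ is balanced. Using (P2) and Bernoulli's inequality,
$$
e^{\Phi(A\setminus v)-\Phi(A)}=\Big(1-\frac1{n-1}\Big)^D\ge1-\frac1R. \tag{6}
$$

*Contraction.* A subspace of dimension $j+1\le D$ contains at most $1+jR$ vectors of $A$. Since $R>1$,
$$\frac{1+jR}{j+1}<\frac{1+DR}{D+1}=\frac n{D+1}.$$
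Lemma 3.3 applies with $q=D+1$. It gives a vector $v$ for which $A/v$, a configuration of rank $D$, has density
$$
\frac{|A/v|-1}{D-1}\ge\frac n{D+1}\ge Re^{-1/D}. \tag{7}
$$

We claim that $A/v$ is balanced. Take a flat of $A/v$ of rank $j+1$, where $1\le j\le D-2$. It comes from a flat $S\ni v$ of $A$ of rank $j+2$, and it has at most $|S|-1$ vectors. By (5), its density is less than
$$
R\,\frac{j+1}{j}\,e^{-3/(j+1)}\le R\exp\Big(\frac1j-\frac3{j+1}\Big)\le Re^{-1/(j+1)}\le Re^{-1/D}.
$$
Comparison with (7) proves the claim. Hence
$$
\Phi(A/v)\ge(D-1)\Big(\log(eR)-\frac1D\Big)\ge\Phi(A)-\log R-2. \tag{8}
$$

Apply (F1) to this $v$. The induction hypothesis, (6) and (8) give
$$
\chi(A)\ge e^{\Phi(A)-4D+3}\Big(1-\frac1R+\frac{e^2}{R}\Big)\ge e^{\Phi(A)-4D+3}.\qquad∎
$$

**Corollary 3.5.** *Given a configuration of rational vectors of rank $D+1\ge2$, one can compute in deterministic polynomial time a number within a factor $e^{2D}$ of $\chi(A)$.*

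**Proof.** Narayanan (1991) gives a polynomial-time algorithm that, for a submodular function $g$ given by an oracle, finds partitions minimizing $\sum_{S\in\mathcal P}(g(S)-\tau)$ for all real $\tau$. Take $g=r$, evaluated by Gaussian elimination, and $\tau=1-t$. This yields $\psi_A$, and hence the profile. By (4), the number $\prod_i(R_i/e)$ has the required accuracy, with a factor $e^3$ to spare in the lower bound for rounding. ∎

**Example 3.6.** The profile of a direct sum consists of the profiles of its summands, with an additional entry 1 for each summand after the first. Indeed, in (1) it never costs more to split a part along the summands.

(a) Take $a$ strata with $K\ge3$ ordered levels each, and give every stratum its own intercept and slope. The profile has $a$ entries $K-1$ and $a-1$ entries 1. There are exactly $(2K)^a$ regions. For fixed $a$, Cover's bound has order $K^{2a-1}$.

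(b) Take the UGM of two non-adjacent variables. Let the sample be a full $q\times q$ block of cells, together with $b$ cells that each lie in a new column. The profile has $2q-2$ entries $(q+1)/2$ and $b$ entries 1. For $b=\lfloor q^{3/2}\rfloor$, the sample has $e^{\Theta(b)}$ labellings, whereas Cover's bound is $e^{\Theta(b\log b)}$.

**Remark 3.1.** No function of the profile estimates $\chi$ within a factor $e^{o(D)}$. The differences of pairs of coordinate vectors in $\mathbb R^s$ form a balanced configuration with $D=s-2$, $R=(s+1)/2$ and $\chi=s!/2=(2R/e)^De^{o(D)}$. The same number of vectors in general position, in the same rank, have the same profile and satisfy $\chi\ge R^D$.

**Remark 3.2.** The lower bound is not a statement about abstract matroids. If $\chi$ is defined by (F2), a projective plane of order $q$ has $\chi=(1+q)(1+q^2)$, whereas $R_1R_2$ has order $q^4$. Lemma 3.3 is the step that excludes such examples.

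### 3.3. Growth functions and sample compression schemes

The profile of the whole sample space determines the growth function at every sample size. The sets $A_j$ in the following proof are bases of count matroids (Edmonds, 1970).

**Theorem 3.7.** *Consider a log-linear model on $N$ points, and let $(R_1,\dots,R_D)$ be the profile of $\mathcal X$, where $D=d-1$. For $d\le m\le N$, choose $\lambda\ge1$ with $\sum_i\min(R_i,\lambda)=m-1$. Then*
$$
\prod_{i=1}^D\frac{\min(R_i,\lambda)}{41}\le\Pi(m)\le2\prod_{i=1}^De\min(R_i,\lambda).
$$

**Proof.** Put $\psi^*(t)=\sum_i\min(1,tR_i,t\lambda)$. This equals $t(m-1)$ for $t\le1/\lambda$, and $\psi_{\mathcal X}(t)$ for $t\ge1/\lambda$. It never exceeds either function, so
$$
\psi^*(t)=\min\{t(m-1),\psi_{\mathcal X}(t)\},\qquad
\Phi^*:=\int_0^1\psi^*(t)\frac{dt}t=\sum_i\log\big(e\min(R_i,\lambda)\big). \tag{9}
$$
If $|A|=m$, then $\psi_A\le\psi^*$ by (P3) and the partition into singletons. The upper bound follows from Proposition 3.1 and Lemma 2.1.

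For an integer $j\ge1$, call a set *$j$-sparse* if each of its nonempty subsets $S$ satisfies $|S|-1\le j(r(S)-1)$. Let $J=\lfloor\lambda\rfloor$. Choose $A_1\subseteq\dots\subseteq A_J$ so that $A_j$ is a maximal $j$-sparse subset of $\mathcal X$. We claim that
$$
|A_j|-1=j\,\psi_{\mathcal X}(1/j). \tag{10}
$$
The inequality $\le$ follows by summing the sparsity condition over the parts of any partition.

For the reverse inequality, call a nonempty $S\subseteq A_j$ *tight* if $|S|-1=j(r(S)-1)$. Singletons are tight. By submodularity of rank, the union of two intersecting tight sets is tight. So the maximal tight sets partition $A_j$.

If $v\notin A_j$, maximality gives a nonempty $S\subseteq A_j$ with
$$j(r(S\cup v)-1)\le|S|-1\le j(r(S)-1).$$
Thus $S$ is tight and spans $v$. Add each such $v$ to a maximal tight set that spans it. The result is a partition $\mathcal P$ of $\mathcal X$ with $j\dim\mathcal P+|\mathcal P|=|A_j|$. This proves (10).

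Put $A=A_J$. It has rank $d$, because $A_1$ is a basis. By (10), $|A|-1=\sum_i\min(R_i,J)\le m-1$.

If $t\le1/J$, then (P1) and $J\ge\lambda/2$ give
$$\psi_A(t)=t\sum_i\min(R_i,J)\ge\psi^*(t/2).$$
If $t>1/J$, put $j=\lceil1/t\rceil$, so that $j\le J$ and $t/2\le1/j\le t$. By (P3), (P1) and (10),
$$\psi_A(t)\ge\psi_{A_j}(1/j)=\psi_{\mathcal X}(1/j)\ge\psi^*(t/2).$$
Integration gives $\Phi(A)\ge\Phi^*-D\log2$. Enlarging $A$ to $m$ points cannot reduce the number of labellings. The lower bound now follows from Theorem 3.4, since $2e^3<41$. ∎

For a UGM on its full sample space, the profile can be bounded without being computed.

**Corollary 3.8.** *For every discrete UGM without structural zeros and every $d\le m\le N$,*
$$
\Big(\frac m{225\,d}\Big)^{d-1}\le\Pi(m)\le2\Big(\frac{e(m-1)}{d-1}\Big)^{d-1}.
$$

**Proof.** The upper bound follows from Theorem 3.7 and the inequality of arithmetic and geometric means. For the lower bound, put $\rho=N/d$ and $\ell=\log_2\rho$. We may assume that $\ell\ge1$, since otherwise the bound is trivial. We need two estimates for nonempty $S\subseteq\mathcal X$.

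First, $L$ is invariant under permutations of each alphabet, and these act transitively on $\mathcal X$. The orthogonal projection onto $L$ therefore has constant diagonal $1/\rho$. Its principal submatrix on $S$ has rank $r(S)$ and eigenvalues in $[0,1]$. Taking traces gives $|S|\le\rho\,r(S)$.

Second, the vectors of clique indicators of the points of $S$ are distinct 0–1 vectors in an affine space of dimension $r(S)-1$. Some $r(S)-1$ coordinates are injective on this space. Hence $|S|\le2^{r(S)-1}$, as in Odlyzko (1988).

Use the second estimate when $r(S)-1\le\ell$, and the first otherwise. This gives $R_1\le\rho'$, where $\rho'=\rho(1+1/\ell)$. Put $D'=(N-1)/\rho'$. By (P1), $D'=\psi_{\mathcal X}(1/\rho')\le D$, and clearly $D'\ge D(1-1/\ell)$.

Since $\psi_{\mathcal X}$ is nondecreasing, (9) gives $\psi^*(t)\ge\min\{t(m-1),D'\}$. Using $\log(m/d)\le\ell\log2$, we obtain
$$
\Phi^*\ge D'\Big(1+\log\frac{m-1}{D'}\Big)\ge D\Big(1-\frac1\ell\Big)\Big(1+\log\frac md\Big)\ge D\log\frac m{2d}.
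$$
Theorem 3.7 completes the proof, because $82e<225$. ∎

**Corollary 3.9.** *Suppose that the class induced by a log-linear model on $N$ points has a labelled compression scheme of size $k\ge1$ with $b$ extra bits. For $\max(d,k)\le m\le N$, and with $\lambda$ as in Theorem 3.7,*
$$
k\log\frac{2em}k+b\log2\ \ge\ \sum_{i=1}^{D}\log\frac{\min(R_i,\lambda)}{41}.
$$
*For a UGM without structural zeros and with $N>d$,*
$$
k\ge d-1-\frac{8d+b}{\log(N/d)}.
$$
*Hence, for such UGMs, the optimal size is $(1+o(1))d$ as $N/d\to\infty$, even if $O(d)$ extra bits are allowed.*

**Proof.** Different labellings of the same $m$ points must have different compressions. Thus
$$\Pi(m)\le2^b\sum_{j\le k}2^j\binom mj\le2^b(2em/k)^k,$$
and the first claim follows from Theorem 3.7.

For the second claim we may assume that $k\le d$. Then
$$k\log(2eN/k)\le k\log(N/d)+d\log(2e).$$
Apply Corollary 3.8 with $m=N$, and use $\log(450e)<8$.

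Finally, the sign vectors of the regions of a rank-$d$ arrangement have an unlabelled compression scheme of size $d$ (Marc, 2022). By the proof of Lemma 2.1, they include all concepts of $\mathcal C$. This gives the matching upper bound. Here $d\to\infty$, because $N\le2^{d-1}$. ∎

## 4. Conclusion and discussion

We have determined, up to a constant factor per dimension, how many labellings a log-linear model on a finite space induces on any sample. The answer depends only on the density profile, which is computable in polynomial time from rational feature vectors. In particular, a sample has far fewer labellings than Cover's bound predicts only when it concentrates on flats of small total dimension. For UGMs without structural zeros, Cover's bound on the growth function is correct to this accuracy at every sample size. When $N/d$ is large, compression schemes of size equal to the VC dimension are therefore asymptotically optimal for these models.

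Two questions are left open. By Remark 3.1, an estimate within a factor $e^{o(d)}$ needs more information than the profile, and we do not know whether one can be computed in polynomial time. For models with hidden variables the classifiers are not linear in any small feature space, and a corresponding invariant has yet to be found.
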